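# Target Networks and the Linear Speed-Up of Federated SARSA: A Sharp Threshold for Every Server

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated SARSA gains a factor $N$ from $N$ agents when its local steps are plain TD updates. Practical implementations regress on a frozen target instead. We determine which forms of local training can be federated under linear function approximation. To each local solver we attach one number, its *margin*. If the margin is positive, averaging reaches linear speed-up after logarithmically many rounds. If it is negative, no server does, whatever its memory or computing power: $T$ rounds give a speed-up of order at most $T$. This holds even though all agents have the same, exactly representable value function and each converges on its own, and it is tight up to a logarithm. For target networks, the margin changes sign exactly at the discount factor $2\sqrt\kappa/(1+\kappa)$, where $\kappa$ is an explicit increasing function of the number of local steps.

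## 1. Introduction

The main promise of federated reinforcement learning (FRL) is *linear speed-up*: $N$ agents that occasionally exchange models should learn as well as one agent holding all their data. Mangold, Berthier and Moulines (2025) established this for FedSARSA, in which agents follow a common policy, take local TD steps and average the results.

Their deep implementation trains differently. It replays stored transitions against a *target network*, a frozen copy of the parameters. They report that it degrades as local training gets longer, and leave its debiasing open. Their theory does not cover this kind of local training.

In this paper, we show that a target network can cause something worse than a bias. Past an exact amount of local training, the returned models carry too little information for linear speed-up, however they are combined. The table gives the mean squared error after $T$ rounds in dimension $d$, where $\sigma^2$ is the noise of one batch.

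| Local training | Fixed episodes | Resampled episodes |
|---|---|---|
| TD steps, or target with $\gamma<\gamma_\star$ (averaging) | $\lesssim \frac{\sigma^2}{NT}+e^{-c_1T}$ | $\lesssim \frac{\sigma^2}{NT}+e^{-c_1T}$ |
| Target with $\gamma>\gamma_\star$ (**every server**) | $\gtrsim \frac{\sigma^2}{T\min(N,T)}$ | $\gtrsim \min\big(1,\frac{d\sigma^2}{NT}\big)$ |

Our contributions are as follows.

1. We prove a dichotomy for a general class of local solvers (Theorem 5.2). Outside a boundary case, either averaging attains linear speed-up in logarithmically many rounds, or every server needs $\Omega(N)$ rounds. The lower bound covers server momentum, adaptive optimizers, robust aggregation and any other use of the past messages.
2. We locate the transition exactly for target networks (Proposition 4.2). For any fixed number of target refreshes per round, the negative regime still occurs.
3. On the positive side of the transition, we prove linear speed-up with policy improvement and heterogeneous environments (Theorem 5.1).

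Section 2 discusses related work and Section 3 gives the setting. Section 4 studies one agent and Section 5 the federation. Proofs are in the appendices.

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|z\|_M^2=z^\top Mz$, and $\Pi_V$ for the orthogonal projection onto $V$. The constants $c_1,c_2$ and those hidden in $\lesssim$ depend only on the solver, on $\gamma$ and on the constant $\lambda$ of A1. They never depend on $N$, $T$, $d$ or $\sigma$.

## 2. Related Work

**Target networks.** *(Stability.)* Target networks were popularized by Mnih et al. (2015). Convergence results were given by Lee and He (2019), Zhang et al. (2021) and Fellows et al. (2023). Piché et al. (2021) showed that they can also destabilize off-policy TD. These works concern one agent and one given algorithm.

*(Preconditioning.)* Wu et al. (2025) observed that several steps towards a fixed target amount to one preconditioned TD step. The same preconditioner appears in the study of federated averaging by Charles and Konečný (2021). We use this observation, together with the classical Kantorovich inequality.

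**Federated reinforcement learning.** *(Upper bounds.)* Linear speed-up is known for TD and Q-learning (Khodadadian et al., 2022) and for SARSA (Zhang et al., 2024; Mangold et al., 2025). Control variates remove the bias due to heterogeneity (Mangold et al., 2024; Zhu et al., 2025).

*(Lower bounds.)* Salgia and Chi (2024) showed that tabular federated Q-learning needs about $1/(1-\gamma)$ rounds for any speed-up. Wang et al. (2024) showed that local steps slow it down under heterogeneity. Both bounds assume that the server averages. Ours is information-theoretic and grows linearly with $N$.

**Proof techniques.** We use the argument behind the van Trees inequality (Gill and Levit, 1995), which Barnes et al. (2020) applied to messages with few bits. Our messages are unrestricted real vectors, and the information is lost in local training. We also use the conditioning of Haar matrices on adaptive products, as in Rangan et al. (2019).

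## 3. Background on Federated SARSA with Target Networks

**Batches.** Each agent $c\in\{1,\dots,N\}$ interacts with an episodic MDP with discount $\gamma\in(0,1)$. A state-action pair $x$ has features $\phi(x)\in\mathbb R^d$, and the terminal state has feature zero. In round $t$, each agent plays one or more complete episodes with the shared policy $\pi_{\theta_t}$. The resulting transitions $(x_i,r_i,x_i')_{i\le n}$ form its *batch*. We set
$$
\Sigma=\tfrac1n\sum_i\phi(x_i)\phi(x_i)^\top,\quad C=\tfrac1n\sum_i\phi(x_i)\phi(x_i')^\top,\quad b=\tfrac1n\sum_i r_i\phi(x_i),\quad A=\gamma C-\Sigma .
$$
We omit the indices $t$ and $c$ when they are clear.

**Local solvers.** A *local solver* is a real polynomial $G$ in the non-commuting matrices $\Sigma$ and $C$. An agent that receives $\theta_t$ returns
$$
\theta^{(c)}_{t+1}=\theta_t+G\,(A\theta_t+b). \tag{1}
$$
We write $L=GA$. For a step size $\eta\in(0,1]$ and $H$ full-batch steps started at $\theta_t$, our main examples are the following.

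- *TD steps.* Iterating $\theta\leftarrow\theta+\eta(A\theta+b)$ gives $G=\eta\sum_{h<H}(I+\eta A)^h$.
- *Target network.* Gradient descent on $\frac1{2n}\sum_i(\phi(x_i)^\top\theta-r_i-\gamma\phi(x_i')^\top\theta_t)^2$ gives $G=g(\Sigma)$, where $g(\tau)=\eta\sum_{h<H}(1-\eta\tau)^h$.
- *$m$ target refreshes.* Running the previous solver $m$ times in a row gives $G=\sum_{i<m}(I+g(\Sigma)A)^ig(\Sigma)$, so that $I+L=(I+g(\Sigma)A)^m$.

Proximal terms, local momentum and locally Polyak-averaged targets also have the form (1) when they are reset at each round.

> **Algorithm 1.** FedSARSA with local solver $G$ and an arbitrary server
>
> 1. For $t=0,\dots,T-1$:
>    - the server chooses $\theta_t$ and broadcasts it;
>    - each agent collects a batch with $\pi_{\theta_t}$ and returns (1).
> 2. The server outputs $\hat\theta$.

A *server* computes $\theta_t$ and $\hat\theta$ as arbitrary measurable functions of all earlier replies and a random seed. *Averaging* is the server that sets $\theta_{t+1}=\theta_t+\frac{\alpha_t}N\sum_c(\theta^{(c)}_{t+1}-\theta_t)$ and outputs $\theta_T$.

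**Assumptions.** Unless stated otherwise, $\lambda\in(0,1)$ and $\sigma\in(0,1]$.

**A1.** *Every batch is admissible, meaning that $\lambda I\preceq\Sigma\preceq I$.*

The upper bound normalizes the smoothness of the local loss, and holds in particular if $\|\phi\|\le1$. Let $C_G$ be the supremum of $\|G\|$ over admissible batches. It is finite because $\|\Sigma\|,\|C\|\le1$.

**A2.** *Given the past $\mathcal F_t$, the $N$ batches are independent. There is a $\theta_\star$ such that, given $\mathcal F_t$ and the features of a batch, $\varepsilon=A\theta_\star+b$ is centered and $\mathbb E\|\varepsilon\|^2\le\sigma^2$.*

Under A2, all agents have the same solution and there is no bias to correct. This makes our lower bounds stronger. Theorem 5.1 does not need A2.

**A3.** *There are $C_0$ and $\rho\in(0,1)$ such that $\|(I+L)^j\|\le C_0\rho^j$ for all $j$ and all admissible batches.*

In words, the solver converges when one agent iterates it on its own batch.

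The minimax risk is
$$
\mathcal R(N,T)=\sup_d\ \inf_{\text{server}}\ \sup_{\text{A1, A2}}\ \frac{\mathbb E\|\hat\theta-\theta_\star\|^2}{1+\|\theta_\star\|^2}.
$$
We define $\mathcal R_{\rm fix}\le\mathcal R$ in the same way over problems with *fixed episodes*. In these, each agent visits the same state-action pairs in every round and only the rewards are random.

## 4. Single-Agent Local Training

Substituting $b=\varepsilon-A\theta_\star$ in (1) gives the following decomposition.

**Claim 1.** *The local update is $\theta^{(c)}_{t+1}-\theta_t=L(\theta_t-\theta_\star)+G\varepsilon$.*

For one agent with fixed episodes, target networks are harmless. Results of this kind are known (Lee and He, 2019; Fellows et al., 2023), and we give a short proof in Appendix B.

**Lemma 4.1.** *The three solvers of Section 3 satisfy A3 for all $\eta\in(0,1]$, $H,m\ge1$ and $\gamma\in(0,1)$.*

With a target network, however, the contraction holds in a norm that depends on the agent's data. The quantity that matters for a federation is Euclidean. We define the **margin** of a solver as
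$$
\mu=\inf\big\{-z^\top Lz\ :\ \text{admissible batches in any dimension},\ \|z\|_\Sigma=1\big\}.
$$
A positive margin means that every noiseless local update makes an acute angle with the direction to $\theta_\star$. Let
$$
\kappa=\frac{g(\lambda)}{g(1)}=\frac{1-(1-\eta\lambda)^H}{\lambda\,(1-(1-\eta)^H)},\qquad \gamma_\star=\frac{2\sqrt\kappa}{1+\kappa}. \tag{2}
$$

**Proposition 4.2.**

*(a) For TD steps, $\mu\ge\eta(1-\gamma^2)/2$ for every $H$.*

*(b) For a target network, $\mu\ge(1-\gamma/\gamma_\star)g(1)>0$ if $\gamma<\gamma_\star$, and $\mu<0$ if $\gamma>\gamma_\star$.*

*(c) For $m$ target refreshes and $\lambda\le\gamma^{2m}/9$, we have $\mu<0$ for all large $H$.*

*The two lower bounds on $\mu$ also hold for $\lambda=0$, with $\kappa=g(0)/g(1)$.*

The proof is in Appendix B. As $H$ grows, $\kappa$ increases from $1$ towards $1/\lambda$, and the transition comes early. For $\gamma=0.99$ it occurs at $\kappa\approx1.328$. With $\eta=0.1$ and $\lambda=0.01$, the margin is positive for $H\le6$ and negative for $H\ge7$.

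## 5. Speed-Up of FedSARSA

**Positive margin.** In this case averaging works, even with policy improvement and heterogeneous environments.

**Theorem 5.1.** *Assume A1 with $\lambda\ge0$, and $\mu>0$. Assume that, given $\mathcal F_t$, the batches are independent and $\frac1N\sum_c\mathbb E[\Sigma^{(c)}_t\mid\mathcal F_t]\succeq\bar\lambda I\succ0$. Set $a=\mu\bar\lambda$ and $\alpha_0=\mu/(8C_G^2)$. Suppose that for some $\theta_\star$ the vectors $n^{(c)}_t=G(A\theta_\star+b)$ satisfy*
$$
\mathbb E\big[\|n^{(c)}_t\|^2\mid\mathcal F_t\big]\le\bar\sigma^2,\qquad \Big\|\tfrac1N\textstyle\sum_c\mathbb E[n^{(c)}_t\mid\mathcal F_t]\Big\|\le\tfrac a8\|\theta_t-\theta_\star\|. \tag{3}
$$
*Then averaging, with suitable deterministic steps $\alpha_t$, satisfies*
$$
\mathbb E\|\theta_T-\theta_\star\|^2\le e^{-a\alpha_0T/4}\|\theta_0-\theta_\star\|^2+\frac{64\,\bar\sigma^2}{a^2NT}.
$$

Condition (3) follows from A2 with $\bar\sigma=C_G\sigma$. It also holds for heterogeneous MDPs with bounded features, rewards and episode lengths, when policy improvement has a small Lipschitz constant, as in Mangold et al. (2025). The limit $\theta_\star$ then depends on the solver. Appendix C proves the theorem and makes this condition precise.

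**Negative margin.** Averaging can now diverge with two agents. Take a batch and a unit vector $z$ with $z^\top Lz>0$. Give the second agent the same batch with features reflected by $O=2zz^\top-I$. Then
$$
z^\top(L+OLO)/2=(z^\top Lz)\,z^\top,
$$
so each round multiplies the mean error along $z$ by $1+\alpha_tz^\top Lz>1$.

One could hope that a better server recovers the speed-up. Our main theorem shows that none does.

**Theorem 5.2.** *Consider any local solver satisfying A3.*

*(a) If $\mu>0$, then $\mathcal R(N,T)\lesssim\frac{\sigma^2}{NT}+e^{-c_1T}$, and averaging attains this bound.*

*(b) If $\mu<0$, then for all $N$ and $T$,*
$$
\mathcal R_{\rm fix}(N,T)\gtrsim\frac{\sigma^2}{T\min(N,T)} .
$$
*The hard problems have dimension $O(N^2)$. Their agents share one MDP with a single action and differ only in their initial state. Conversely, if $T\ge c_2\log(2T/\sigma)$, then*
$$
\mathcal R_{\rm fix}(N,T)\lesssim\frac{\sigma^2}{NT}+\frac{\sigma^2\log(2T/\sigma)}{T^2}.
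$$

*(c) If $\mu<0$, then $\mathcal R(N,T)\ge1/2$ for all $N$ and $T$. More precisely, for every $d$ divisible by a fixed integer $q$, the risk in dimension $d$ is $\gtrsim\min(1,d\sigma^2/(NT))$. This holds for identical agents, and even if the server may send different parameters to different agents.*

The lower bounds are proved in Appendix D. A negative margin yields an error direction to which the local update is exactly orthogonal. We take many copies of this situation and give each agent a private rotation $B_c$. The agent then reports the unknown part $\vartheta$ of the solution only in the scrambled form $B_c\vartheta+\text{noise}$. It undoes the scrambling when its own message is sent back to it, which is why it converges alone. A broadcast is common to all agents, however, and we show that $T$ broadcasts unscramble at most $O(T)$ agents' worth of information.

Combining the theorem with Proposition 4.2 gives the communication cost of linear speed-up.

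**Corollary 5.3.** *With a target network, the rate $\sigma^2/(NT)$ is attained after $O(\log(2N/\sigma))$ rounds if $\gamma<\gamma_\star$. If $\gamma>\gamma_\star$, every server needs $\Omega(N)$ rounds to attain it, even with fixed episodes. With TD steps and the same $\eta$ and $H$, $O(\log(2N/\sigma))$ rounds suffice for every $\gamma<1$.*

The bound $\Omega(N)$ does not depend on $\sigma$, so reducing the noise of each batch does not lower it.

**Remark 5.4.** The proof of the lower bounds allows the server to broadcast further vectors $v$, which add terms $Xv$ to the reply, with $X$ a polynomial in $\Sigma$ and $C$. It therefore covers stale or Polyak-averaged targets kept by the server, and any common correction added to the local gradients.

## 6. Conclusion and Discussion

The sign of the margin decides whether a local solver can be federated, and in this respect no server improves on averaging. Plain TD steps always have a positive margin. Target networks lose it at the threshold (2).

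Beyond the threshold, the protocol itself has to change. Agents can shorten local training or also transmit the TD direction $A\theta_t+b$. Methods with agent-specific state, such as Scafflsa (Mangold et al., 2024), also fall outside our lower bound.

Our results are worst-case and concern linear models with full-batch local steps. The lower bounds use Gaussian rewards and high dimension, and we do not claim that they explain any particular deep experiment. The case $\mu=0$, minibatch local steps and nonlinear critics remain open.

## A. Technical Results on Random Rotations

Let $(B_i)$ be finitely many independent Haar matrices in $O(k)$, independent of a $\sigma$-field $\mathcal G_0$. We reveal finitely many *forward products* $B_iw$ and *backward products* $B_i^\top u$, one at a time and in a fixed order. Each vector $w$ or $u$ may depend on $\mathcal G_0$ and on the earlier products.

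At any stage, let $\mathcal G$ be the information revealed so far. Let $V_i$ be the span of the vectors $B_iw$ and $u$ that have occurred in products with $B_i$.

**Lemma A.1.**

*(a) A forward product that enlarges $V_i$ adds a unit vector that is, given the past, uniform on the sphere of $V_i^\perp$.*

*(b) Let $\Xi_i$ be $\mathcal G_0$-measurable and square-integrable, and let $M=\mathbb E[\sum_iB_i^\top\Xi_i\mid\mathcal G]$. Then $\mathbb E[M\mid\mathcal G_0]=0$ and $\mathbb E\|M\|^2=\sum_i\mathbb E\|\Pi_{V_i}\Xi_i\|^2$.*

*Proof.* We show by induction that, given $\mathcal G$, the map $B_i^\top$ is known on $V_i$, and the restrictions $B_i:(B_i^\top V_i)^\perp\to V_i^\perp$ are independent uniform isometries. A new product either reveals nothing, or reveals the image or preimage of one known unit vector under one of these isometries. By invariance of the Haar measure, the revealed vector is uniform on the corresponding sphere, and the isometry between the remaining complements is still uniform. This proves the induction step and (a).

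A uniform isometry has mean zero, so $M=\sum_iB_i^\top\Pi_{V_i}\Xi_i$ at every stage. This is a martingale started at $0$. A product with $B_i$ changes only the $i$-th term, and the squared norm of the increment equals the increase of $\|\Pi_{V_i}\Xi_i\|^2$. Orthogonality of martingale increments gives (b). ∎

**Lemma A.2.** *Let $\nu_1,\dots,\nu_n\in\mathbb R^k$, with $n\le k$. Suppose that, given the past, each $\nu_j$ is either zero or uniform on the unit sphere of a subspace of dimension at least $k/2$. Then $S=\sum_j\nu_j\nu_j^\top$ satisfies $\mathbb E\|S\|\le41$.*

*Proof.* Fix a unit vector $v$. If $\nu$ is uniform on the unit sphere of an $r$-dimensional subspace, the even moments of $\sqrt r\langle\nu,v\rangle$ are at most those of a standard Gaussian. Hence $\mathbb E\exp(r\langle\nu,v\rangle^2/4)\le\sqrt2$. Successive conditioning gives $\mathbb E\exp(k\,v^\top Sv/8)\le2^{k/2}$.

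The sphere has a $1/4$-net with at most $9^k$ points, and $\|S\|\le2\max_vv^\top Sv$ over this net (Vershynin, 2018, Chapter 4). Jensen's inequality then gives $\mathbb E\|S\|\le16(\log9+\frac12\log2)<41$. ∎

## B. Proofs for a Single Agent: Lemma 4.1 and Proposition 4.2

Episodes are complete, so each non-terminal $x_i'$ is the first pair of the following transition. Hence $\frac1n\sum_i\phi(x_i')\phi(x_i')^\top\preceq\Sigma$. By Cauchy–Schwarz, $|v^\top Cz|\le\|v\|_\Sigma\|z\|_\Sigma$, so $C=\Sigma^{1/2}K\Sigma^{1/2}$ with $\|K\|\le1$. With $y=\Sigma^{1/2}z$, we obtain
$$
Az=\Sigma^{1/2}(\gamma K-I)y,\qquad \|Az\|\le2\|z\|_\Sigma. \tag{4}
$$

**Proof of Lemma 4.1.** The matrix $G=g(\Sigma)$ commutes with $\Sigma$ and satisfies $g(1)I\preceq G\preceq g(\lambda)I$ and $G\Sigma\preceq I$. By (4),
$$
\|(I+GA)z\|^2_{G^{-1}}-\|z\|^2_{G^{-1}}\le2y^\top(\gamma K-I)y+\|(\gamma K-I)y\|^2\le-(1-\gamma^2)\|z\|_\Sigma^2. \tag{5}
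$$
Since $\|z\|_\Sigma^2\ge\lambda g(1)\|z\|^2_{G^{-1}}$, we get
$$
\|(I+GA)^j\|\le\sqrt\kappa\,\big(1-(1-\gamma^2)\lambda g(1)\big)^{j/2}.
$$
For the other two solvers, $I+L$ is a power of a matrix of this form. For TD steps, that matrix is $I+\eta A$, which is the case $H=1$. ∎

**Proof of Proposition 4.2.** *(a)* For $H=1$, inequality (5) reads $\|(I+\eta A)z\|^2\le\|z\|^2-\eta(1-\gamma^2)\|z\|^2_\Sigma$. Further steps do not increase the norm. Therefore
$$
2z^\top Lz\le\|(I+\eta A)^Hz\|^2-\|z\|^2\le-\eta(1-\gamma^2)\|z\|_\Sigma^2 .
$$

*(b)* Write $g_0=g(\lambda)$ and $g_1=g(1)$. From $(g_0I-G)(G-g_1I)\succeq0$ we get the Kantorovich inequality
$$
(g_0+g_1)\,y^\top Gy\ge\|Gy\|^2+g_0g_1\|y\|^2\ge2\sqrt{g_0g_1}\,\|Gy\|\|y\|.
$$
If $\gamma<\gamma_\star$, then (4) gives
$$
z^\top Lz\le\gamma\|Gy\|\|y\|-y^\top Gy\le-(1-\gamma/\gamma_\star)g_1\|y\|^2 .
$$

Now let $\gamma>\gamma_\star$, and put $D=\operatorname{diag}(1,\lambda)$. Take one episode of length $2n$ whose $j$-th feature is $D^{1/2}(1,1)^\top$ for $j\le n$ and $(-1)^jD^{1/2}(1,-1)^\top$ for $j>n$. Then
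$$
\Sigma=D,\qquad C=D^{1/2}\begin{pmatrix}0&1\\1&0\end{pmatrix}D^{1/2}+O(1/n).
$$
For $z=D^{-1/2}(\sqrt{g_0},\sqrt{g_1})^\top$, we have
$$
z^\top Lz=\gamma(g_0+g_1)\sqrt{g_0g_1}-2g_0g_1+O(1/n).
$$
This is positive for large $n$.

*(c)* Let $\delta^m=\gamma^m/3$. Take one episode with features $\sqrt{m+1}\,\delta^{m-j}e_j$ for $j=0,\dots,m$. It is admissible because $\lambda\le\delta^{2m}$. As $H\to\infty$,
$$
I+g(\Sigma)A\to\gamma\Sigma^{-1}C=(\gamma/\delta)\sum_{j<m}e_je_{j+1}^\top .
$$
Hence $I+L\to3e_0e_m^\top$, and $z^\top Lz\to1$ for $z=e_0+e_m$. ∎

## C. Proofs of the Upper Bounds

### C.1. Proof of Theorems 5.1 and 5.2(a)

Let $z_t=\theta_t-\theta_\star$, and let bars denote averages over agents. Then $z_{t+1}=z_t+\alpha_t(\bar Lz_t+\bar n)$. By the definition of $\mu$ and by (4),
$$
z^\top\bar Lz\le-\mu\|z\|^2_{\bar\Sigma},\qquad\|\bar Lz\|^2\le4C_G^2\|z\|^2_{\bar\Sigma}.
$$
By (3) and independence, $\mathbb E[\|\bar n\|^2\mid\mathcal F_t]\le a^2\|z_t\|^2/64+\bar\sigma^2/N$.

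A batch with one transition and $\phi=1$ shows that $\mu\le C_G$, so $a\alpha_0\le1/8$. For $\alpha=\alpha_t\le\alpha_0$, expanding the square gives
$$
\begin{aligned}
\mathbb E[\|z_{t+1}\|^2\mid\mathcal F_t]&\le\Big(1+\frac{\alpha a}4+\frac{\alpha^2a^2}{32}\Big)\|z_t\|^2-(2\alpha\mu-8\alpha^2C_G^2)\,\mathbb E[\|z_t\|^2_{\bar\Sigma}\mid\mathcal F_t]+\frac{2\alpha^2\bar\sigma^2}N\\
&\le\Big(1-\frac{\alpha a}2\Big)\|z_t\|^2+\frac{2\alpha^2\bar\sigma^2}N .
\end{aligned}
$$

We use a two-phase schedule, as in Stich (2019). After $\lceil T/2\rceil$ rounds with step $\alpha_0$, the mean squared error is at most $E_1+4\alpha_0\bar\sigma^2/(aN)$, where $E_1=e^{-a\alpha_0T/4}\|z_0\|^2$.

We then use the steps $4/(a(j+j_0))$ for $j=0,1,\dots$, where $j_0=4/(a\alpha_0)$. Let $E_2=j_0E_1+32\bar\sigma^2/(a^2N)$. By induction, the error after $j$ such steps is at most $E_2/(j+j_0)$, because $\frac{r-2}{r^2}+\frac1{r^2}\le\frac1{r+1}$. Taking $j=\lfloor T/2\rfloor$ proves Theorem 5.1.

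Theorem 5.2(a) follows with $\theta_0=0$, $\bar\lambda=\lambda$ and $\bar\sigma=C_G\sigma$. ∎

**Condition (3) under policy improvement.** Suppose that $\|\phi\|\le1$ and $|r|\le1$, and that each batch is one fresh episode of at most $p$ steps. Suppose also that the coverage bound $\bar\lambda$ holds for every $\pi_\theta$, and that
$$
\|\pi_\theta(\cdot|s)-\pi_{\theta'}(\cdot|s)\|_1\le C_{\rm lip}\|\theta-\theta'\| .
$$
The mean update $F(\theta)=\frac1N\sum_c\mathbb E_{\pi_\theta}[G(A\theta+b)]$ is continuous and satisfies $\langle\theta,F(\theta)\rangle\le-a\|\theta\|^2+C_G\|\theta\|$. By Brouwer's theorem, it has a zero $\theta_\star$ with $\|\theta_\star\|\le C_G/a$. Thus $\|n_t^{(c)}\|\le\bar\sigma:=C_G(1+2C_G/a)$.

The laws of an episode under $\pi_\theta$ and $\pi_{\theta_\star}$ are within $pC_{\rm lip}\|\theta-\theta_\star\|$ in $\ell_1$. So (3) holds whenever $8p\bar\sigma C_{\rm lip}\le a$.

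### C.2. Proof of the Upper Bound in Theorem 5.2(b)

With fixed episodes, agent $c$ has a constant matrix $L_c$, and A3 gives $\|L_c^{-1}\|\le C_0/(1-\rho)$.

The server first broadcasts $0$ for $\lceil T/2\rceil$ rounds and records each agent's mean update $v_c=-L_c\theta_\star+\bar n_c$. Here $\bar n_c$ is the time average of that agent's noise $G\varepsilon$. The vectors $\tilde\theta_c=-L_c^{-1}v_c$ are unbiased for $\theta_\star$ and uncorrelated, with variance $\lesssim\sigma^2/T$.

The server then computes them one at a time. Let $\Lambda=2T/\sigma$. Starting from $z_0=0$, it broadcasts $\Lambda z_j$, reads the update $\Delta_j$ of agent $c$, and sets $z_{j+1}=z_j+\Delta_j/\Lambda+v_c$. By Claim 1,
$$
z_{j+1}-\tilde\theta_c=(I+L_c)(z_j-\tilde\theta_c)+(G\varepsilon-L_c\theta_\star)/\Lambda .
$$
After $J=\lceil\log\Lambda/\log(1/\rho)\rceil$ rounds, A3 gives $\mathbb E\|z_J-\tilde\theta_c\|^2\lesssim(1+\|\theta_\star\|^2)\sigma^2/T^2$.

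There is time for $N'=\min(N,\lfloor T/(2J)\rfloor)$ agents, and $N'\ge1$ if $c_2$ is large enough. The mean of their estimates has normalized risk $\lesssim\sigma^2/(N'T)+\sigma^2/T^2$, which gives the claim. ∎

## D. Proof of the Lower Bounds in Theorem 5.2

### D.1. A Direction Orthogonal to Its Update

Since $\mu<0$, some admissible batch, in some dimension $q$, has a vector $z$ with $z^\top Lz>0$. In this appendix, $\Sigma,C,G,L$ denote the matrices of that batch.

By A3, the eigenvalues of $L$ have negative real parts. Hence $L$ and $G$ are invertible and $\operatorname{tr}L<0$. The form $z^\top Lz$ therefore takes both signs, so $q\ge2$ and the form vanishes at some unit vector. After rotating the features, we may assume that this vector is $e_1$. Thus
$$
l:=Le_1\quad\text{satisfies}\quad l_1=0. \tag{6}
$$

Append a state with feature zero to each episode, concatenate the episodes, and rescale all features by a common factor. This gives a single episode $f_1,\dots,f_p\in\mathbb R^q$, with $f_p=0$, that has the same $\Sigma$ and $C$. Since $\Sigma$ is invertible, $p\ge q$.

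### D.2. The Hard MDP

Let $d=qk$, and view $\mathbb R^d=\mathbb R^q\otimes\mathbb R^k$ as $q$ blocks of size $k$. For $B\in O(k)$ and a $q\times q$ matrix $X$, put
$$
D_B=\operatorname{diag}(B,I,\dots,I),\qquad X^B=D_B^\top(X\otimes I)D_B .
$$

The MDP has one action, and its states are the triples $(B,i,j)$ with $B\in O(k)$, $i\le k$ and $j\le p$. An episode starts at some $(B,1,1)$, runs through the pairs $(i,j)$ in lexicographic order, and terminates. The features and rewards are
$$
\phi(B,i,j)=\sqrt k\,D_B^\top(f_j\otimes e_i),\qquad r=(\phi(x)-\gamma\phi(x'))^\top\theta_\star+\mathcal N(0,\sigma^2),
$$
with independent noises. The value function is exactly $\phi^\top\theta_\star$.

A batch is one episode. Since $f_p=0$, its matrices are $\Sigma^B$ and $C^B$, so its solver matrices are $G^B$ and $L^B$. The vector $\varepsilon$ is centered Gaussian with covariance $\sigma^2\Sigma^B/(pk)$, which gives $\mathbb E\|\varepsilon\|^2\le\sigma^2q/p\le\sigma^2$. Thus A1 and A2 hold.

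We draw $\theta_\star=e_1\otimes\vartheta$ with $\vartheta\sim\mathcal N(0,I/k)$, and choose the initial states in one of two ways.

- *Fixed episodes:* agent $c$ starts every round at $(B_c,1,1)$, where the $B_c$ are independent and Haar distributed.
- *Resampled episodes:* every episode of every agent uses a fresh Haar matrix.

Since $\mathbb E\|\theta_\star\|^2=1$, the minimax risk is at least half of the smallest possible value of $\mathbb E\|\hat\theta-\theta_\star\|^2$ under this prior.

### D.3. What the Server Sees

The reply of an agent is $G^Bb+(I+L)^B\theta_t$. By Claim 1,
$$
D_BG^Bb=-l\otimes B\vartheta+n,\qquad n\sim\mathcal N(0,\sigma^2\Gamma\otimes I/k),\qquad \Gamma=G\Sigma G^\top/p\succ0 .
$$
Fix $s_0>0$ with $\Gamma\succeq s_0^2ll^\top$, and let $s=s_0\sigma$. We can realize the noise as $n=-l\otimes\xi+(I\otimes B)\omega$, where
$$
\xi\sim\mathcal N(0,s^2I/k),\qquad\omega\sim\mathcal N\big(0,(\sigma^2\Gamma-s^2ll^\top)\otimes I/k\big)
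$$
are independent of each other and of $B$. This is valid because the law of $\omega$ is invariant under $I\otimes B$.

Put $Y=B\vartheta+\xi$. By (6), the first block of $G^Bb$ is $\omega_1$. For $j\ge2$, its $j$-th block is $B\omega_j-l_jY$.

For a broadcast vector $v$, the first block of $X^Bv$ is $X_{11}v_1+B^\top\sum_{j\ge2}X_{1j}v_j$. For $j\ge2$, its $j$-th block is $X_{j1}Bv_1+\sum_{j'\ge2}X_{jj'}v_{j'}$. Therefore, up to an additive vector known to the server, a reply in round $t$ equals
$$
\Big(B^\top u_t+\omega_1,\ \ \big(B(w_{t,j}+\omega_j)-l_jY\big)_{2\le j\le q}\Big). \tag{7}
$$
Here $u_t$ and $w_{t,j}$ are determined by the broadcast, and $(\xi,\omega)$ is fresh for each agent and round. The same form holds in the setting of Remark 5.4.

### D.4. An Information Inequality

Index the Haar matrices by $i$, so that $i=c$ for fixed episodes and $i=(c,t)$ for resampled ones. Let $\Xi_i$ be the sum of the noises $\xi$ over the episodes that use $B_i$. Let $\hat\vartheta$ be the first block of $\hat\theta$, which we may assume square-integrable. Define
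$$
Z=-\vartheta+s^{-2}\sum_iB_i^\top\Xi_i .
$$

Let $\mathcal D$ be generated by the seed and all the $B_i$, $Y$ and $\omega$. By (7) and induction over rounds, $\hat\vartheta$ is $\mathcal D$-measurable. Given $\mathcal D$, the vector $\vartheta$ is Gaussian with covariance $I/(k\chi)$, where $\chi=1+NT/s^2$. Moreover, $Z=\chi(\mathbb E[\vartheta\mid\mathcal D]-\vartheta)$. Hence
$$
\mathbb E\langle\hat\vartheta-\vartheta,Z\rangle=\chi\,\mathbb E\|\vartheta-\mathbb E[\vartheta\mid\mathcal D]\|^2=1. \tag{8}
$$

Now let $\mathcal G_0$ be generated by the seed, $\vartheta$ and all the $\xi$ and $\omega$. It is independent of the $B_i$. Reveal first the products $B_i\vartheta$, and then, round by round, the products that appear in (7). This is the setting of Appendix A. Let $\mathcal G$ and $V_i$ refer to its final stage.

The vector $\hat\vartheta-\vartheta$ is $\mathcal G$-measurable, so $Z$ may be replaced by $\mathbb E[Z\mid\mathcal G]$ in (8). Cauchy–Schwarz and Lemma A.1(b) then give
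$$
\mathbb E\|\hat\theta-\theta_\star\|^2\ge\Big(1+s^{-4}\sum_i\mathbb E\|\Pi_{V_i}\Xi_i\|^2\Big)^{-1}. \tag{9}
$$

### D.5. Resampled Episodes: Part (c)

For $i=(c,t)$, the space $V_i$ is spanned by $u_t$, $B_i\vartheta$ and the $q-1$ vectors $B_i(w_{t,j}+\omega_j)$. These $q+1$ vectors are independent of the noise $\Xi_i=\xi$ of that episode. This remains true if $u_t$ and $w_{t,j}$ depend on the agent.

Hence $\mathbb E\|\Pi_{V_i}\Xi_i\|^2\le(q+1)s^2/k$, and (9) gives
$$
\mathbb E\|\hat\theta-\theta_\star\|^2\ge\Big(1+\frac{(q+1)NT}{s^2k}\Big)^{-1}.
$$
This is the stated bound in dimension $d=qk$. Letting $k\to\infty$ gives $\mathcal R\ge1/2$. ∎

### D.6. Fixed Episodes: Part (b)

Take $k=4qN^2$. Here $\Xi_c\sim\mathcal N(0,Ts^2I/k)$. We show that
$$
\sum_c\mathbb E\|\Pi_{V_c}\Xi_c\|^2\le166\,s^2\,T\min(N,T). \tag{10}
$$
If $T>N$, this follows from $\mathbb E\|\Xi_c\|^2=Ts^2$. So assume $T\le N$.

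**Structure of $V_c$.** The backward products of all agents use the same vectors $u_t$. Let $U=\operatorname{span}(u_0,\dots,u_{T-1})$. Then $V_c=U+F_c$, where $F_c$ is spanned by the orthonormal vectors $\nu_{c,j}$ added by the forward products of agent $c$.

There are at most $1+(q-1)T\le qN$ such vectors per agent. Also $\dim V_c\le1+qT\le k/2$. By Lemma A.1(a), each $\nu_{c,j}$ is conditionally uniform on the sphere of a subspace of dimension at least $k/2$.

Let $\hat\Xi_c=\Xi_c/\|\Xi_c\|$, and define
$$
\beta_c=\|\Pi_U\hat\Xi_c\|^2+\sum_j\|\Pi_U\nu_{c,j}\|^2,\qquad\delta_c=\sum_j\langle\nu_{c,j},\hat\Xi_c\rangle^2 .
$$

**Bound for one agent.** We claim that
$$
\|\Pi_{V_c}\hat\Xi_c\|^2\le4\beta_c+2\delta_c. \tag{11}
$$
This is clear if $\beta_c\ge1/4$. Otherwise, take $u\in U$ and $f\in F_c$. Then $|\langle u,f\rangle|\le\sqrt{\beta_c}\,\|u\|\|f\|\le\|u\|\|f\|/2$, so $\|u\|^2+\|f\|^2\le2\|u+f\|^2$. It follows that
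$$
\langle u+f,\hat\Xi_c\rangle^2\le\big(\sqrt{\beta_c}\,\|u\|+\sqrt{\delta_c}\,\|f\|\big)^2\le2(\beta_c+\delta_c)\|u+f\|^2,
$$
which proves (11).

**Sum over agents.** Let $S=\sum_c\hat\Xi_c\hat\Xi_c^\top+\sum_{c,j}\nu_{c,j}\nu_{c,j}^\top$. However $U$ was chosen,
$$
\sum_c\beta_c=\operatorname{tr}(\Pi_US)\le T\|S\|.
$$
The matrix $S$ has at most $N+qN^2\le k$ terms. List the independent uniform vectors $\hat\Xi_c$ first, and then the $\nu_{c,j}$ in their order of appearance. Lemma A.2 gives $\mathbb E\|S\|\le41$.

Each term of $\delta_c$ has mean at most $2/k$, so $\sum_c\mathbb E\delta_c\le2qN^2/k=1/2$. By (11),
$$
\sum_c\mathbb E\|\Pi_{V_c}\hat\Xi_c\|^2\le164\,T+1 .
$$
Finally,
$$
\|\Pi_{V_c}\Xi_c\|^2\le Ts^2\|\Pi_{V_c}\hat\Xi_c\|^2+\big|\|\Xi_c\|^2-Ts^2\big| .
$$
The last term has mean at most $Ts^2\sqrt{2/k}\le Ts^2/(2N)$. Summing over $c$ proves (10).

**Conclusion.** Inserting (10) into (9) gives
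$$
\mathcal R_{\rm fix}(N,T)\ge\frac12\Big(1+\frac{166\,T\min(N,T)}{s_0^2\sigma^2}\Big)^{-1}\gtrsim\frac{\sigma^2}{T\min(N,T)},
$$
in dimension $d=4q^2N^2$. ∎
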